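# GUESSING AN UNSEEN OUTPUT: COVER'S PROBLEM FOR GENERAL FAMILIES OF FINITE-VALUED PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Finite-valued observations arrive one at a time, one further symbol stays hidden, and the joint law is known only to lie in a given family. Suppose the family is weakly closed, or a countable union of weakly closed families. We show that if the conditional probability of the hidden symbol can be computed from the infinite record without knowing the law, then it can be guessed from finite records, with almost sure convergence under every law. A version that allows errors gives a necessary and sufficient condition for arbitrary families. As an application we extend Ornstein's guessing theorem to all countably infinite groups and determine exactly which sets of observed sites suffice.

## Introduction

We study the following situation. Observations $x_1,x_2,\dots$ arrive one at a time, with $x_i$ in a finite set $A_i$.\* One more symbol $y$, equal to 0 or 1, is never shown. We call $x=(x_1,x_2,\dots)$ the *record*. A *law* is a probability distribution for $(x,y)$, and a *model* is a nonempty set of laws.

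Laws converge when the probabilities of all strings $(y,x_1,\dots,x_m)$ converge. This makes the set of laws a compact metrizable space. A model is $F_\sigma$ if it is a countable union of closed models. A *mixture* of such a model is a law $\int\mu\,d\pi(\mu)$, where the prior $\pi$ is a Borel probability measure on the model.

\* Real observations can be read one binary digit at a time. The topology then refers to the digits.

Let $G_\mu^m$ be the conditional probability under $\mu$ that $y=1$, given $x_1,\dots,x_m$. By the martingale theorem it converges almost surely to $G_\mu(x)$, the conditional probability given the whole record. A *scheme* is a sequence of functions $f_m(x_1,\dots,x_m)$ with values in $[0,1]$. It *works* for a model $M$ if $f_m\to G_\mu$ $\mu$-almost surely for every $\mu\in M$.

The basic example is the model of all stationary binary processes $(a_t)$, with $y=a_{-1}$ and $x=(a_0,a_1,\dots)$. Here the ergodic theorem lets us compute $G_\mu(x)$ from the infinite record without being told $\mu$. Cover [6] observed that finding a scheme that works is a different problem, and Ornstein [17] solved it. Algoet [2], [3] extended the solution to Polish alphabets and to side information. Morvai, Yakowitz and Györfi [16] found a simpler scheme, and convergence in probability can be had with much less data [15].

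These constructions search the record for repetitions of its initial pattern and look at the symbols next to them. They depend on stationarity along a time axis, and they do not tell us how Cover's two notions of predictability are related in general. We will show that the two notions coincide for every $F_\sigma$ model.

It is useful to allow an error. For $\delta\ge0$, call a Borel function $G(x)$ with values in $[0,1]$ a *$\delta$-version* for $\mu$ if $|G-G_\mu|\le\delta$ $\mu$-almost surely.

**THEOREM 1.** *Let $M$ be an $F_\sigma$ model and let $\delta\ge0$. The following are equivalent.*

*(a) One Borel function is a $\delta$-version for every $\mu\in M$.*

*(b) There is a scheme with $(|f_m-G_\mu|-\delta)^+\to0$ in $\mu$-probability for every $\mu\in M$.*

*(c) There is a scheme with $\limsup|f_m-G_\mu|\le\delta$ $\mu$-almost surely for every $\mu\in M$.*

*When $\delta=0$ they are also equivalent to each of the following.*

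*(d) There is a mixture $R$ of $M$ whose conditional probabilities $G_R^m$ form a scheme that works for $M$.*

*(e) For each $k$ there are Borel maps $Q_1,Q_2,\dots$, from records to probability distributions on $\{0,1\}\times A_1\times\dots\times A_k$, such that for every $\mu\in M$ the mean $E_\mu Q_j(x)$ tends to the $\mu$-distribution of $(y,x_1,\dots,x_k)$.*

*When $M$ is closed and convex, (a)–(c) are equivalent, for any $\delta$, to:*

*(f) Any two members of $M$ have a common $\delta$-version.*

Thus in an $F_\sigma$ model finite records achieve, in the limit, exactly the accuracy that the infinite record allows. Whenever exact guessing is possible, a Bayesian with a suitable prior achieves it under every law, with no exceptional set of laws.

Condition (e) is the easiest to check. It asks only that we can use the record to produce a string distributed like $(y,x_1,\dots,x_k)$. The string need have nothing to do with the actual $y$. For a stationary process $(a_0,\dots,a_k)$ is such a string. Ornstein's theorem therefore follows without any use of recurrence or of the ergodic theorem.

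We will show by an example that $F_\sigma$ cannot be replaced by $G_\delta$. Nevertheless the case $\delta>0$ settles the problem for all models.

**THEOREM 2.** *Let $M$ be any model. Some scheme works for $M$ if and only if, for every $\delta>0$, there is an $F_\sigma$ model $N$ such that all members of $N$ have a common $\delta$-version and every member of $M$ is a mixture of $N$.*

Our main application is to random fields. Let $\Gamma$ be a countably infinite group with identity $e$. A binary field $(a_h)_{h\in\Gamma}$ is *stationary* if $(a_{gh})_{h\in\Gamma}$ has the same distribution for every $g$. We hide $y=a_e$ and observe the sites of an infinite set $S\subset\Gamma\setminus\{e\}$ in any fixed order.

**THEOREM 3.** *Some scheme works for all stationary binary fields on $\Gamma$ if and only if every finite set $F\subset S\cup\{e\}$ has a translate $gF$ contained in $S$. If this condition fails, no scheme succeeds even in probability for all ergodic fields.*

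The group need not be amenable. The condition holds for $S=\Gamma\setminus\{e\}$ and for every subsemigroup not containing $e$. In $\mathbb Z$ it holds for every set with arbitrarily long intervals. It also holds for the set of finite sums of distinct terms of an increasing sequence of positive integers, however fast the sequence grows. It fails for the odd numbers and for the positive squares.

In the next two cases there is either no group at all, or no direct observation of any symbol of the kind to be guessed.

**THEOREM 4.** *(i) Consider unimodular random rooted graphs (see [1]) that are infinite and connected, have degrees at most $d$, and have vertices labelled 0 or 1. Let $y$ be the label of the root, and let $x_m$ be the isomorphism type of the ball of radius $m$ with that label erased. One scheme works for all such graphs.*

*(ii) Let the record $x_1,x_2,\dots$ be a known finite-window sliding code of an unknown stationary input and of independent i.i.d. noise with known distribution, all alphabets being finite. For every event determined by finitely many input symbols there is a scheme that works for all stationary inputs, if and only if distinct ergodic input laws give distinct output laws.*

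In all these cases, if a scheme works and the true law makes $y$ a function of the record, then the rounded guesses equal $y$ from some time on. This is the strong sense of determinism emphasized in [17]. Our theorems give no rate of convergence, and the prior in (d) is not explicit.

We now describe related work and the ideas we borrow. For $\delta=0$, conditions (a) and (f) are sufficiency and pairwise sufficiency of the record in the sense of Halmos and Savage [10], and (e) is a form of Blackwell's comparison of experiments [4]. The step from (e) to (f) is the classical equality case of an information inequality, as in [13].

When $y$ is a function of $x$, Theorem 1 is close to the minimax theory of tests of Le Cam and Kraft [12]. An $F_\sigma$ criterion for testing hypotheses about independent samples is due to Dembo and Peres [7]. Yao [21] has shown that for unrestricted families of ergodic processes, tests that succeed in probability need not yield tests that succeed almost surely.

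Doob's theorem [8] gives Bayesian consistency outside a set of prior measure zero. Ryabko [18] showed that Bayesian predictors suffice for forward prediction in arbitrary families, when error is measured by total variation or by expected average divergence. For fields on lattices and for noisy observations, universal results about average loss are in [5] and [19].

Our proof uses calibrated forecasts, whose existence in the sequential setting is due to Foster and Vohra [9]. Lemma 1 is modelled on Hart's minimax proof of their theorem [11]. The connection between calibration and martingales is also known; see [20]. Lemma 6 adapts Levin's construction of a neutral measure [14].

We turn to the proofs. Fix $\delta\ge0$. A function of $x$ is *local* if it depends on finitely many coordinates. A model is *coherent* if any two of its members have a common $\delta$-version. We will use two standard facts: the mixtures of a closed model form a closed convex model, and a closed convex model contains all its mixtures.

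For a Borel function $f(x)$ with values in $[0,1]$, put
$$\Delta(f,\mu)=E_\mu(|f-G_\mu|-\delta)^+ .$$
The number $(|t|-\delta)^+$ is the maximum of $st-\delta|s|$ over $s\in\{-1,0,1\}$, and Borel functions can be approximated in measure by local ones. Hence
$$\Delta(f,\mu)=\sup_s E_\mu\big[s(x)(y-f(x))-\delta|s(x)|\big],\tag{1}$$
where $s$ runs over the countably many local functions with values in $\{-1,0,1\}$. It follows that $\Delta(f,\mu)$ is Borel in $\mu$, that it is lower semicontinuous if $f$ is local, and that
$$\Delta\Big(f,\int\mu\,d\pi\Big)\le\int \Delta(f,\mu)\,d\pi.\tag{2}$$

A *randomized guess* is a random variable $p=h_\xi(x)$. Here $h_1,\dots,h_r$ are local functions with values in $[0,1]$, and $\xi$ is a random index, independent of $(x,y)$, whose distribution does not depend on the law. We say that $p$ is *$(k,\varepsilon)$ calibrated* for $\mu$ if
$$E_\mu\big(\,|E_\mu(y\mid x_1,\dots,x_k,p)-p|-\delta\,\big)^+<\varepsilon .\tag{3}$$
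Note that we condition on the value of $p$ but not on $\xi$.

**LEMMA 1.** *Let $K$ be a closed, convex, coherent model. For every $k\ge0$ and $\varepsilon>0$ there is a randomized guess that is $(k,\varepsilon)$ calibrated for all $\mu\in K$ at once.*

We cannot in general make one guess close to $G_\mu$ for all $\mu$. The lemma says that we can make one guess calibrated for all $\mu$, and this will take the place of a rate of convergence.

Here is the scheme. Let $K_1\subset K_2\subset\cdots$ be closed, convex, coherent models, and put $k_0=0$. At stage $n$ choose a randomized guess $p_n$ that is $(k_{n-1},2^{-n})$ calibrated for all of $K_n$, using a new independent index $\xi_n$. Choose $k_n>k_{n-1}$ so that $p_n$ is a function of $x_1,\dots,x_{k_n}$ and $\xi_n$. Let $g_n(x)$ be the average of $p_n$ over $\xi_n$. For $k_n\le m<k_{n+1}$ guess $f_m=g_n$, and before time $k_1$ guess anything. The resulting scheme is not randomized.

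**LEMMA 2.** *If $\mu\in\bigcup K_n$, then $\limsup|g_n-G_\mu|\le\delta$ $\mu$-almost surely.*

PROOF. Let $\mathcal G_n$ be the $\sigma$-field generated by
$$x_1,\dots,x_{k_{n-1}},\qquad \xi_1,\dots,\xi_{n-1},\qquad p_n,$$
and let $q_n=E_\mu(y\mid\mathcal G_n)$. By the choice of $k_n$ these $\sigma$-fields increase. Together they generate the $\sigma$-field of $x$ and all the $\xi_n$. The $\xi_n$ are independent of $(x,y)$, so the martingale theorem gives $q_n\to G_\mu(x)$ almost surely.

Since $(\xi_1,\dots,\xi_{n-1})$ is independent of $(x,y,\xi_n)$, we also have
$$q_n=E_\mu(y\mid x_1,\dots,x_{k_{n-1}},p_n).$$
Thus $E_\mu(|q_n-p_n|-\delta)^+<2^{-n}$ as soon as $\mu\in K_n$. These bounds are summable, so $\limsup|p_n-G_\mu|\le\delta$ almost surely.

By Fubini's theorem, for almost every $x$ this holds for almost every sequence $(\xi_n)$. For such $x$, Fatou's lemma for bounded functions gives
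$$\limsup|g_n-G_\mu|\le E_\xi\limsup|p_n-G_\mu|\le\delta.\qquad\square$$

To prove Lemma 1 we need to pass from two laws to finitely many.

**LEMMA 3.** *Any finitely many members $\mu_1,\dots,\mu_r$ of a coherent model have a common $\delta$-version.*

PROOF. Let $\lambda$ be their average. Let $I(x)$ be the set of $i$ for which the density of the $x$-marginal of $\mu_i$, with respect to that of $\lambda$, is positive at $x$. By coherence, for $\lambda$-almost every $x$ we have $|G_{\mu_i}(x)-G_{\mu_j}(x)|\le2\delta$ for all $i,j\in I(x)$. Take $G(x)$ midway between the largest and the smallest of the numbers $G_{\mu_i}(x)$, $i\in I(x)$, and take $G(x)=0$ if $I(x)$ is empty. $\square$

PROOF OF LEMMA 1. Let $D=\{0,1/L,\dots,1\}$, where $1/L<\varepsilon$. Let $\Sigma$ be the finite set of all functions $s$ from $A_1\times\dots\times A_k\times D$ to $\{-1,0,1\}$. For a local function $h$ with values in $D$ put
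$$W_h(\mu,s)=E_\mu\big[\,s(x_1,\dots,x_k,h)\,(y-h)-\delta\,|s(x_1,\dots,x_k,h)|\,\big].$$
This is continuous on the compact space $K\times\Sigma$ and affine in $\mu$. For $p=h_\xi(x)$, the left side of (3) equals
$$\max_{s\in\Sigma}\ \sum_i P(\xi=i)\,W_{h_i}(\mu,s).$$
We therefore need a finite convex combination of the functions $W_h$ that is less than $\varepsilon$ everywhere on $K\times\Sigma$.

Suppose there is none. Then the convex hull of the $W_h$ misses the open convex set $U=\{u\in C(K\times\Sigma):u<\varepsilon\}$. By the Hahn–Banach theorem there is a nonzero continuous linear functional whose values on $U$ do not exceed its values on the hull. It is positive, because it is bounded above on $U$ and we can subtract any nonnegative function without leaving $U$. Normalize it to a probability measure $\Pi$ on $K\times\Sigma$. Its supremum on $U$ is then $\varepsilon$, so $\int W_h\,d\Pi\ge\varepsilon$ for every $h$.

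Let $w_s=\Pi(K\times\{s\})$. For $w_s>0$, let $\mu_s\in K$ be the mixture given by $\Pi$ conditioned on $K\times\{s\}$. Then
$$\sum_s w_s\,W_h(\mu_s,s)\ge\varepsilon\qquad\text{for every }h.\tag{4}$$

By Lemma 3 the $\mu_s$ have a common $\delta$-version $G$. In $W_h(\mu_s,s)$ we may replace $y$ by $G_{\mu_s}$. Writing $G_{\mu_s}-h=(G_{\mu_s}-G)+(G-h)$, we get
$$W_h(\mu_s,s)\le E_{\mu_s}|G-h|.$$
With $\lambda=\sum w_s\mu_s$, (4) now says that $E_\lambda|G-h|\ge\varepsilon$ for every local $h$ with values in $D$. This is false, since we can approximate $G$ in $L^1(\lambda)$ by a local function and round to $D$. $\square$

**LEMMA 4.** *Suppose an $F_\sigma$ model $M$ satisfies (a) or (b), or that $\delta=0$ and $M$ satisfies (e). Then the set of mixtures of $M$ is coherent.*

PROOF. Let $\mu$ and $\nu$ be mixtures of $M$.

If (a) holds, then by (2) the given function is a $\delta$-version for both.

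If (b) holds, then (2) and bounded convergence give $\Delta(f_m,\mu)+\Delta(f_m,\nu)\to0$. Choose a subsequence along which these numbers are summable. The upper limit of $f_m$ along it is a common $\delta$-version.

Suppose (e) holds. By bounded convergence it also holds for mixtures, with the same maps. Put
$$\lambda=\tfrac12(\mu+\nu),\qquad \rho=d\mu/d\lambda\le2,\qquad \bar\rho=E_\lambda(\rho\mid x).$$
Fix $k$, and draw a string $w$ from the distribution $Q_j(x)$. Let $\mu_j$ and $\lambda_j$ be the distributions of $w$ under $\mu$ and $\lambda$. Then $\mu_j(w)/\lambda_j(w)=E_\lambda(\bar\rho\mid w)$, so by Jensen's inequality
$$\sum_w \frac{\mu_j(w)^2}{\lambda_j(w)}\le E_\lambda\bar\rho^{\,2},$$
where $0/0=0$. The function $u^2/v$ is continuous on $0\le u\le 2v$. Letting $j\to\infty$ we obtain
$$E_\lambda\big[E_\lambda(\rho\mid y,x_1,\dots,x_k)^2\big]\le E_\lambda\bar\rho^{\,2}.$$
Letting $k\to\infty$ gives $E_\lambda\rho^2\le E_\lambda\bar\rho^{\,2}$, which forces $\rho=\bar\rho$. So the densities $\rho$ and $2-\rho$ of $\mu$ and $\nu$ depend on $x$ alone, and $G_\lambda$ is a $0$-version for both. $\square$

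These lemmas prove all of Theorem 1 except the part concerning (d). Write $M=\bigcup M_j$ with $M_j$ closed and nonempty, and let $K_n$ be the set of mixtures of $M_1\cup\dots\cup M_n$. By Lemmas 4 and 2, each of (a), (b) and, for $\delta=0$, (e) implies (c). For closed convex $M$, Lemma 2 with $K_n=M$ shows that (f) implies (c).

Conversely, (c) implies (b), and it implies (a) with $G=\limsup f_m$. Clearly (a) implies (f). When $\delta=0$, (a) implies (e): let every $Q_j(x)$ give masses $G(x)$ and $1-G(x)$ to $(1,x_1,\dots,x_k)$ and $(0,x_1,\dots,x_k)$.

Since (d) implies (c), it remains to construct $R$. In the next two lemmas $\delta=0$, and $K$ is a closed, convex, coherent model whose members all give positive probability to the same strings $(x_1,\dots,x_m)$. We build $g_n$ and $k_n$ with $K_n=K$, and for $\lambda\in K$ we put
$$T_N(x,\lambda)=\sum_{n=1}^N\ \max_{k_n\le m\le k_{n+1}}\big(G_\lambda^m(x)-g_n(x)\big)^2 .$$

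**LEMMA 5.** *$E_\lambda T_N(x,\lambda)\le6$ for all $N$ and all $\lambda\in K$.*

PROOF. Let $v_m=E_\lambda(y-G_\lambda^m)^2$, so that $0\le v_m\le1/4$. With $q_n$ as in Lemma 2, Jensen's inequality and calibration give
$$E_\lambda(y-g_n)^2\le E_\lambda(y-p_n)^2=E_\lambda(y-q_n)^2+E_\lambda(q_n-p_n)^2\le v_{k_{n-1}}+2^{-n}.$$
Since $g_n$ depends only on $x_1,\dots,x_{k_n}$, it follows that
$$E_\lambda\big(G_\lambda^{k_{n+1}}-g_n\big)^2=E_\lambda(y-g_n)^2-v_{k_{n+1}}\le v_{k_{n-1}}-v_{k_{n+1}}+2^{-n}.$$
The sum of the right sides is at most $3/2$. For $m\ge k_n$ the differences $G_\lambda^m-g_n$ form a martingale, so by Doob's inequality taking the maximum costs a factor of at most 4. $\square$

**LEMMA 6.** *There is an $R\in K$ with $E_\lambda T_N(x,R)\le6$ for all $N$ and all $\lambda\in K$.*

PROOF. The function $\varphi_N(\lambda,R)=E_\lambda T_N(x,R)$ is affine in $\lambda$. It is continuous on $K\times K$, because all members of $K$ charge the same strings. It depends only on the two distributions of $(y,x_1,\dots,x_{k_{N+1}})$, and these range over a compact convex subset of a Euclidean space.

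On that subset, assign to each $R$ the set of $\lambda$ that maximize $\varphi_N(\lambda,R)$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At a fixed point, Lemma 5 gives $\varphi_N(\lambda,R)\le\varphi_N(R,R)\le6$ for all $\lambda$.

Thus the set of $R\in K$ with $\sup_\lambda\varphi_N(\lambda,R)\le6$ is nonempty. These sets are compact and decrease with $N$. Take $R$ in their intersection. $\square$

END OF THE PROOF OF THEOREM 1. Assume (a) with $\delta=0$. For each string $(x_1,\dots,x_m)$ that is charged by some member of $M$, add one such member, as a one-point set, to the list $M_1,M_2,\dots$. Let
$$K=\Big\{\sum_{j\ge1}2^{-j}\lambda_j:\ \lambda_j\text{ is a mixture of }M_j\Big\}.$$
This model is convex, and it is closed as a continuous image of a product of compact sets. It is coherent by Lemma 4. Each of its members charges exactly the strings that are charged by some member of $M$.

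Take $R$ from Lemma 6, and let $\lambda\in K$. Then $\sup_N T_N(x,R)$ is finite $\lambda$-almost surely, so the terms of the series tend to 0. Also $g_n\to G_\lambda$ by Lemma 2. Hence $G_R^m\to G_\lambda$ $\lambda$-almost surely.

If $\mu\in M_j$, then $\mu\le2^j\lambda$ for some $\lambda\in K$, so this convergence also holds $\mu$-almost surely. By Lemma 4, $\mu$ and $\lambda$ have a common $0$-version, and so $G_\lambda=G_\mu$ $\mu$-almost surely. $\square$

PROOF OF THEOREM 2. Suppose $(f_m)$ works for $M$, and fix $\delta>0$. The set
$$C_n=\{x:\ |f_m(x)-f_n(x)|\le\delta\text{ for all }m\ge n\}$$
is closed. Let $N_n$ be the set of laws $\nu$ with $\nu(C_n)=1$ for which $f_n$ is a $\delta$-version. It is closed by (1). The function $\limsup f_m$ is a $2\delta$-version for every member of $N=\bigcup N_n$.

Let $\mu\in M$. The sets $C_n$ cover $\mu$-almost every record, and $|G_\mu-f_n|\le\delta$ almost everywhere on $C_n$. Conditioning on an event determined by $x$ does not change $G_\mu$. So $\mu$ conditioned on $C_n\setminus\bigcup_{i<n}C_i$ lies in $N_n$ whenever that set has positive measure. Thus $\mu$ is a countable mixture of $N$. Since $\delta$ was arbitrary, the condition is necessary.

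Conversely, suppose the condition holds. Given $j\ge1$, let $\delta=2^{-j}/3$, and take the corresponding model $N$ and common $\delta$-version $G$. Theorem 1 gives a scheme $(f^j_m)$ with $\limsup_m|f^j_m-G|\le2\delta$ almost surely under every member of $N$, and hence under every $\mu\in M$. By (2), $G$ is a $\delta$-version for $\mu$. Therefore
$$\limsup_m|f^j_m-G_\mu|\le2^{-j}\qquad\mu\text{-almost surely, for all }\mu\in M.\tag{5}$$

We combine these schemes as follows. At time $m$ put $t_1=f^1_m$. Let $t_{j+1}$ be the point of $[t_j-2^{1-j},\,t_j+2^{1-j}]$ nearest to $f_m^{j+1}$, and guess $f_m=t_m$.

Fix $J$. By (5), almost surely for all large $m$ we have $|f_m^{j+1}-f_m^j|<2^{1-j}$ for every $j<J$, and then $t_J=f_m^J$. Also $|t_m-t_J|\le4\cdot2^{-J}$ for $m\ge J$. Hence $\limsup|f_m-G_\mu|\le5\cdot2^{-J}$ for every $J$. $\square$

PROOF OF THEOREM 3. The model is closed, since it is a continuous image of the compact set of stationary distributions. Let $s_1,s_2,\dots$ be the observed sites. If $g\{e,s_1,\dots,s_k\}\subset S$, then $(a_g,a_{gs_1},\dots,a_{gs_k})$ can be read from the record and has the distribution of $(y,x_1,\dots,x_k)$. So the condition implies (e), and Theorem 1 gives a scheme.

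Now suppose that a finite set $F\subset S\cup\{e\}$ has no translate in $S$. Then $e\in F$ and $|F|\ge2$. Give the sites independent marks $\ell_h$, uniformly distributed on $F$. Call $g$ *active* if $\ell_{gf}=f$ for all $f\in F$, and in that case call $gF$ a *block*. The blocks of different active elements are disjoint, since a site $h$ in the block of $g$ satisfies $g=h\ell_h^{-1}$.

Put independent fair bits on $\Gamma$, independent of the marks. At each active $g$, reset the bit so that the sum over $gF$ is even. The resulting field $(a_h)$ is a stationary coding of an i.i.d. field, so it is stationary and ergodic.

Given the marks, the blocks and the remaining sites are independent, and the bits on any proper subset of a block are independent and fair. Every block has a site outside $S$. Hence the record has the same distribution as under fair coin tossing, for which the conditional probability of $y=1$ is $1/2$.

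On the other hand, given the marks, the mean of $\prod_{f\in F}(-1)^{a_f}$ is 1 if $F$ is a block and 0 otherwise. Its overall mean is therefore positive. Since $F\setminus\{e\}\subset S$, the conditional probability of $y=1$ given the record is not almost surely $1/2$. No scheme can converge in probability to the right limit for both fields. $\square$

PROOF OF THEOREM 4. (i) The infinite connected rooted labelled graphs of degree at most $d$ form a compact space, and unimodularity is preserved by weak limits [1]. So the model is closed.

Consider the random walk that moves to each neighbour with probability $1/(2d)$ and otherwise stays where it is. Its kernel is symmetric, so by the mass transport principle, moving the root by one step preserves every unimodular law. On an infinite connected graph the walk is not positive recurrent, since counting measure is invariant. Hence the probability that it is within distance $k$ of its starting point after $j$ steps tends to 0.

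Fill in the erased label with 0 and run the walk for $j$ steps from the root. Let $Q_j(x)$ be the distribution of $(y,x_1,\dots,x_k)$ as seen from the endpoint. The filled-in label affects this string with probability tending to 0, so (e) holds.

(ii) Let $y$ be the indicator of the given event. The model is closed, as a continuous image of the set of stationary input laws. If the input law $\theta$ is ergodic, so is its product with the noise, and so is the output. The frequencies of strings in the record then give the output law almost surely.

Suppose distinct ergodic inputs give distinct outputs. A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse (the Lusin–Souslin theorem). So there is a Borel function $\theta(x)$ that equals the input law almost surely whenever that law is ergodic. Let every $Q_j(x)$ be the distribution of $(y,x_1,\dots,x_k)$ under the input $\theta(x)$. Then (e) holds for ergodic inputs, and by the ergodic decomposition it holds for all stationary inputs.

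Conversely, if $(f_m)$ works, then the probability of the event is $\lim E f_m$, which depends only on the output law. If this is so for all such events, the output law determines the input law. $\square$

We end with the promised example, a $G_\delta$ model that satisfies (a) and (b) with $\delta=0$ but not (c).

Let $x_i=(z_i,u_i)$, where $z$ is a fixed binary sequence and the $u_i$ are independent fair bits. Let $B_0$ be empty, and let $B_1,B_2,\dots$ list the sets defined by a nonempty initial string of $u$, in order of length. Then $B_j$ depends only on $u_1,\dots,u_j$, its probability tends to 0, and every $u$ lies in infinitely many $B_j$. If $z$ has exactly $j$ ones, let $y=1_{B_j}(u)$. If $z$ has infinitely many ones, let $y=0$. Call this law $\mu_z$, and let $M$ be the set of all $\mu_z$.

Condition (a) holds because $y$ is a fixed Borel function of $x$. For (b), guess $1_{B_j}(u)$ at time $m$, where $j$ is the number of ones among $z_1,\dots,z_m$. The joint law of $x$ and this guess is continuous in $z$ and tends to $\mu_z$. So $z\mapsto\mu_z$ is of the first Baire class, and its graph is a $G_\delta$. Since $z$ depends continuously on $\mu_z$, the model $M$ is homeomorphic to this graph, and is therefore a $G_\delta$ too.

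Suppose a scheme $(f_m)$ works for $M$. Let $w_1$ be the word 1. Given a word $w_j$ with exactly $j$ ones, choose $m_j$ greater than its length so that, for $z=w_j000\dots$, we have $f_{m_j}>1/2$ on $B_j$ except on a set of probability less than $2^{-j}$. Form $w_{j+1}$ by padding $w_j$ with zeros to length $m_j$ and appending a 1.

The limit $z$ of these words has infinitely many ones, so $G_{\mu_z}=0$. But it agrees with $w_j000\dots$ in the first $m_j$ places. By the Borel–Cantelli lemma, $f_{m_j}>1/2$ infinitely often $\mu_z$-almost surely, a contradiction.

## References

1. D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12** (2007), 1454–1508.
2. P. Algoet, *Universal schemes for prediction, gambling and portfolio selection*, Ann. Probab. **20** (1992), 901–941.
3. P. Algoet, *Universal schemes for learning the best nonlinear predictor given the infinite past and side information*, IEEE Trans. Inform. Theory **45** (1999), 1165–1185.
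4. D. Blackwell, *Equivalent comparisons of experiments*, Ann. Math. Statist. **24** (1953), 265–272.
5. A. Cohen, N. Merhav and T. Weissman, *Scanning and sequential decision making for multi-dimensional data, Part I: the noiseless case*, arXiv:cs/0609049.
6. T. M. Cover, *Open problems in information theory*, 1975 IEEE Joint Workshop on Information Theory, IEEE Press, 35–36.
7. A. Dembo and Y. Peres, *A topological criterion for hypothesis testing*, Ann. Statist. **22** (1994), 106–117.
8. J. L. Doob, *Application of the theory of martingales*, in Le Calcul des Probabilités et ses Applications, CNRS, Paris, 1949, 23–27.
9. D. P. Foster and R. V. Vohra, *Asymptotic calibration*, Biometrika **85** (1998), 379–390.
10. P. R. Halmos and L. J. Savage, *Application of the Radon–Nikodym theorem to the theory of sufficient statistics*, Ann. Math. Statist. **20** (1949), 225–241.
11. S. Hart, *Calibrated forecasts: the minimax proof*, arXiv:2209.05863.
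12. C. Kraft, *Some conditions for consistency and uniform consistency of statistical procedures*, Univ. California Publ. Statist. **2** (1955), 125–141.
13. S. Kullback and R. A. Leibler, *On information and sufficiency*, Ann. Math. Statist. **22** (1951), 79–86.
14. L. A. Levin, *Uniform tests of randomness*, Soviet Math. Dokl. **17** (1976), 337–340.
15. G. Morvai, S. Yakowitz and P. Algoet, *Weakly convergent nonparametric forecasting of stationary time series*, IEEE Trans. Inform. Theory **43** (1997), 483–498.
16. G. Morvai, S. Yakowitz and L. Györfi, *Nonparametric inference for ergodic, stationary time series*, Ann. Statist. **24** (1996), 370–379.
17. D. S. Ornstein, *Guessing the next output of a stationary process*, Israel J. Math. **30** (1978), 292–296.
18. D. Ryabko, *On finding predictors for arbitrary families of processes*, J. Mach. Learn. Res. **11** (2010), 581–602.
19. T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger, *Universal discrete denoising: known channel*, IEEE Trans. Inform. Theory **51** (2005), 5–28.
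20. T. Wilkinson and C. Ferro, *Calibrated probability forecast sequences and measure-valued martingales*, arXiv:2606.31621.
21. S. Yao, *Weak but not strong asymptotic testability*, arXiv:2607.26476.
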